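# Verifying Bivariate Causal Statements under Unstructured Confounding in Sparse Random Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compatibility scores can falsify a list of causal statements without ground truth, but a list that passes may still be wrong. We show that in large sparse random linear models, compatibility can also verify. The causal coefficients are independent and centered, and each variable has up to about $d$ direct causes and effects of size $d^{-1/2}$. The noise covariance may be any matrix with bounded diagonal and smallest eigenvalue bounded away from zero, provided that it is chosen independently of the coefficients. We introduce a convex compatibility constraint that is computed from the correlation matrix, without knowing the graph or the causal ordering. For Erdős–Rényi graphs on $n$ variables with Gaussian weights, we prove that the minimax mean squared error for the list of all standardized total effects lies between $c(1/d+d/n)$ and $C(1/d+d/n)^\gamma$, for a small absolute $\gamma>0$. In this model, causal statements can therefore be recovered and verified in mean square if and only if $d\to\infty$ and $d/n\to0$. If the noise covariance also has bounded spectrum, independence can be weakened to $o(1)$ bits of mutual information per edge.

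## 1. Introduction

Causal claims from experts or language models usually have to be judged without experiments. Faller et al. (2024) proposed to check whether claims about different subsets of variables fit together. Jahn and Janzing (2026) developed this idea for lists of pairwise linear effects. They observed that every acyclic list fits the data once the noise terms may be correlated. They then defined a score whose expectation is positive for the true list, assuming that the causal coefficients are centered, independent, and independent of an arbitrary noise covariance. As they stress, passing this check does not imply correctness. For example, recursive regression along *any* ordering produces a list with nonnegative score. This leaves the central question open: can observational data show that causal statements are right when nothing is known about the structure of the confounding?

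Existing identification results restrict that structure. For a known graph, the classical criteria require many pairs of noise terms to be uncorrelated (Brito and Pearl, 2002; Foygel et al., 2012). For an unknown graph, Asiaee et al. (2026) identify an equivalence class, assuming that no pair is both adjacent and confounded, or more generally that the parametrization is finite-to-one. Wang and Drton (2023) combine the former condition with non-Gaussian noise. Frot et al. (2019) and Yu and Honorio (2026) allow a small number of hidden factors. Closest in spirit are methods based on independence of causal mechanisms. These estimate the strength of confounding in a regression with known causal direction (Janzing and Schölkopf, 2018; Rendsburg et al., 2022), or one effect from a given set of invalid instruments (Kolesár et al., 2015). To our knowledge, no earlier result recovers the effects in an unknown graph from a single covariance matrix with unstructured noise correlations.

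We answer the question in two steps. First, we define a compatibility constraint on the claimed direct effects of one variable. Suppose that the model is stable, its effects are weak and sparse, the noise variances are bounded, and the noise covariance has eigenvalues bounded below. If the variable receives non-negligible input from its parents, we show that its true effects satisfy the constraint, and that every claim satisfying the constraint is nearly free of confounding bias. Projecting the observed associations onto the constraint set then recovers the effects. The parents act as instruments, although they are never located. This can be seen as a collective version of local causal discovery (Cooper, 1997; Mani et al., 2006) that needs no exact conditional independence.

Second, we determine when whole lists can be verified. For Erdős–Rényi graphs with Gaussian weights and $1\ll d\ll n$, we obtain a score that converges to minus the root mean squared error of a list. The convergence is simultaneous over all lists, including those written after seeing the data. Outside this range, no test can do the job. For noise with bounded spectrum, the positive result also holds when the confounding depends weakly on the mechanisms.

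## 2. Compatibility for the Effects of One Variable

### 2.1 Linear Structural Equation Models

We consider models $\mathbf X=\Gamma\mathbf X+\mathbf N$, where $\Gamma_{ji}$ is the direct effect of $X_i$ on $X_j$. We label the variables so that $\Gamma$ is strictly lower-triangular. None of our procedures uses this labeling. Write
$$S=\operatorname{Cov}(\mathbf N),\qquad B=I-\Gamma,\qquad A=B^{-1},\qquad \Sigma=ASA^\top .$$
The entry $A_{ji}$ is the total effect of $X_i$ on $X_j$. Let $\sigma_j^2=\Sigma_{jj}$ and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The standardized direct and total effects are
$$\Gamma^*=D^{-1}\Gamma D,\qquad A^*=D^{-1}AD .$$
Our procedures see only correlations, so they cannot exploit the variance patterns discussed by Reisach et al. (2021). Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and the subscript $-i$ deletes coordinate $i$.

### 2.2 Generic Sparse Mechanisms

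**Definition 2.1 (unstructured confounding).** For $L\ge1$, let $\mathcal N_L$ be the set of symmetric matrices $S$ with $S\succeq I/L$ and $S_{jj}\le L$ for all $j$.

Each variable thus has some private noise and bounded total noise. There may be any number of hidden causes, each acting on few or on all variables.

**Assumption 2.2.** Let $d\ge1$ and $p\le1$. There are numbers $p_{ji}\in[0,p]$, with all row and column sums at most $d$, such that the following hold.

1. (Independence) The entries of $\Gamma$ are independent and centered. The matrix $S\in\mathcal N_L$ is fixed, or random and independent of $\Gamma$.
2. (Sparsity) $\mathbb E|\Gamma_{ji}|\le Lp_{ji}/\sqrt d$ and $\mathbb E\,\Gamma_{ji}^4\le Lp_{ji}/d^2$.
3. (Stability) Every row and every column $y$ of $A$ satisfies $\mathbb E\|y\|^4\le L$.

Apart from the bounds on $S$, part 1 is the unbiasedness and independence assumption of Jahn and Janzing (2026). Part 2 holds if the edge $i\to j$ is present with probability $p_{ji}$ and has weight of order $d^{-1/2}$, but it does not require exact zeros. Part 3 prevents effects from exploding along long paths. The matrix $S$ may be chosen with full knowledge of the ordering and of the distribution of $\Gamma$.

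### 2.3 Compatibility Constraint

Following Plan and Vershynin (2013), we describe approximately sparse vectors by the convex set $\mathcal V=\{x:\|x\|\le1,\ \|x\|_1\le\sqrt d\}$. Put $|v|_d=\max_{x\in\mathcal V}\langle v,x\rangle$. This norm is small when $v$ is spread over far more than $d$ coordinates. Indeed, Hölder's inequality and $\|x\|_{4/3}^2\le\|x\|_1\|x\|$ give
$$|v|_d\le\min\{\|v\|,\ d^{1/4}\|v\|_4\}.\tag{1}$$

Fix an accuracy parameter $K\ge1$ and set $t=K^{-32}$. Let $[Y]$ be the matrix obtained by clipping each entry of $Y$ to the interval $[-t,t]$. For a positive definite correlation matrix $\widehat R$, define
$$G=(\widehat R^{-1}+tI)^{-1},\qquad \beta_i=\frac{G_{-i,i}}{G_{ii}},\qquad M_i=[G]_{-i,-i}-G_{ii}\beta_i\beta_i^\top.\tag{2}$$
Passing from $\widehat R$ to $G$ shrinks large eigenvalues, as in spectral deconfounding (Ćevid et al., 2020).

**Definition 2.3 (compatible claims).** A vector $x\in\mathbb R^{n-1}$ of claimed standardized direct effects of $X_i$ is *compatible* if it belongs to
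$$\mathcal K_i=\{x\in K^2\mathcal V:\ |M_ix|_d\le K^{-7}\}.$$
We write $\hat c_i$ for the Euclidean projection of $\beta_i$ onto $\mathcal K_i$.

Since $|v|_d=\min_{v=v'+v''}(\|v'\|+\sqrt d\,\|v''\|_\infty)$, computing $\hat c_i$ is a second-order cone program of polynomial size.

To see the idea, ignore shrinking, clipping and rescaling. Then $\beta_i$ lists the bivariate regression coefficients on $X_i$, and equals the total effects plus a confounding bias $b$. The matrix $M_i$ contains the partial covariances given $X_i$. It equals $F-bb^\top$, where $F$ is the covariance under an intervention on $X_i$.

Now $F$ does not depend on the edges at $X_i$. Once clipped, it spreads out both the vector $c$ of outgoing coefficients and the vector $r$ of incoming coefficients. The bias is nearly orthogonal to $c$, but it is correlated with $r$, because the parents open back-door paths. Hence $M_ic\approx0$ and $M_ir\approx-(b^\top r)\,b$. The causal effects lie in the approximate kernel of a symmetric matrix, and the bias lies in its range.

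### 2.4 Theoretical Analysis

Let $c_i^*=\Gamma^*_{-i,i}$ be the true standardized direct effects of $X_i$. Let $\rho_i=\sum_h\mathbb E\,\Gamma_{ih}^2$ measure the input from its parents.

**Theorem 2.4.** *There are an absolute constant $C_0$ and a constant $K_0(L)$ with the following property. Suppose that Assumption 2.2 holds, that $K\ge K_0(L)$ and $\zeta\ge0$, and that*
$$\rho_i\ge1/K,\qquad p+1/d+\zeta\le K^{-C_0}.$$
*Then the following holds with probability at least $1-3/K$. Whenever $\widehat R$ is the correlation matrix of some $\widehat\Sigma$ with $(1-\zeta)\Sigma\preceq\widehat\Sigma\preceq(1+\zeta)\Sigma$,*

1. *the truth is compatible: $c_i^*\in\mathcal K_i$;*
2. *compatible claims are nearly orthogonal to the bias: $|\langle\beta_i-c_i^*,x\rangle|\le K^{-2}/2$ for all $x\in\mathcal K_i$;*
3. *the effects are recovered: $\|\hat c_i-c_i^*\|\le1/K$.*

The bounds do not depend on $n$ and are uniform over $\mathcal N_L$. The proof makes the decomposition of Section 2.3 exact by removing the edges at $X_i$, and then uses fourth moment estimates. It is given in Appendix B.2.

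## 3. Verification of Lists of Bivariate Causal Statements

### 3.1 Verification Score

**Definition 3.1 (uniform model).** For $1\le d\le n$, the *uniform model* has $\Gamma_{ji}=\delta_{ji}\xi_{ji}/\sqrt d$ for $i<j$. Here $\delta_{ji}\sim\operatorname{Bernoulli}(d/n)$ and $\xi_{ji}\sim N(0,1)$ are all independent.

This distribution satisfies Assumption 2.2 with $p=d/n$ once $L$ exceeds an absolute constant (Lemma B.4).

A list of standardized bivariate statements is a matrix $A'$ of claimed total effects. It need not respect the true ordering. Its error is
$$\operatorname{err}(A')=\tfrac1n\|A'-A^*\|_F^2 .$$
This is the squared error in the predicted response of the whole system to an intervention on a random variable. The response itself typically has norm of order one.

Project each $\hat c_i$ onto the ball of radius $K^{1/4}$, and use the results as the columns of a matrix $\widehat\Gamma$ with zero diagonal. Set
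$$\widehat B=I-\widehat\Gamma,\qquad \widehat A=(\widehat B^\top\widehat B+K^{-1/5}I)^{-1}\widehat B^\top.$$

**Definition 3.2 (verification score).** For a list $A'$, let $\operatorname{ver}(A')=-n^{-1/2}\|A'-\widehat A\|_F$.

### 3.2 When Verification Is Possible

**Theorem 3.3.** *Let $L\ge16$ and $n\ge2$. There are an absolute constant $\gamma>0$ and constants $c,C>0$ depending only on $L$ such that, in the uniform model,*
$$c\Big(\frac1d+\frac dn\Big)\ \le\ \inf_{A'(\cdot)}\ \sup_{S\in\mathcal N_L}\mathbb E\operatorname{err}\big(A'(\Sigma)\big)\ \le\ C\Big(\frac1d+\frac dn\Big)^{\gamma}.$$
*The lower bound holds even if the ordering is known. For small $1/d+d/n$, the upper bound is attained by $\widehat A$ with a suitable $K$. If $\widehat A$ is computed from $N$ independent centered Gaussian samples, the upper bound holds with $\sqrt{n/N}$ added inside the parentheses.*

The two terms of the lower bound have different sources. A fraction of order $1/d$ of the variables have no parents, and a confounder can imitate their outgoing edges. In addition, dense confounding can hide a change of order $n^{-1/2}$ in each edge weight.

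**Corollary 3.4.** *Consider the uniform model with $L\ge16$.*

1. *If $d\to\infty$ and $d/n\to0$, then for a suitable $K\to\infty$,*
$$\sup_{A'}\big|\operatorname{ver}(A')+\sqrt{\operatorname{err}(A')}\big|\to0$$
*in probability, uniformly over $S\in\mathcal N_L$.*
2. *If $1/d+d/n\ge\eta>0$, there is $c=c(\eta,L)>0$ with the following property. Let a test of pairs $(\Sigma,A')$ accept the true list with probability at least $1-c$ for every $S\in\mathcal N_L$. Then some list generated from $\Sigma$ alone is, for some $S\in\mathcal N_L$ and with probability at least $c$, accepted despite having error at least $c$.*

### 3.3 Dependent Confounding

Janzing and Schölkopf (2010) formulate independence of mechanisms as a bound on shared algorithmic information. For well-conditioned noise, an analogous bound on the Shannon mutual information $\operatorname{MI}$ is enough.

**Theorem 3.5.** *Let $\Gamma$ follow the uniform model with $d\to\infty$ and $d/n\to0$. Let $S$ be random, with $I/L\preceq S\preceq LI$ and $\operatorname{MI}(\Gamma;S)=o(nd)$. Compute $\widehat A$ from the population correlation matrix. Then for every fixed $K$ that is large enough in terms of $L$,*
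$$\limsup_{n\to\infty}\ \mathbb E\operatorname{err}(\widehat A)\le C(L)\,K^{-1/15}.$$
*In particular, the error tends to zero if $K\to\infty$ slowly enough.*

The proofs for this section are in Appendices B.3 to B.5.

## 4. Discussion

The independence assumption that Jahn and Janzing (2026) use for falsification also yields identification, provided that effects are numerous, weak and sparse and that the noise lies in $\mathcal N_L$. For Erdős–Rényi graphs with Gaussian weights, we found the exact range of degrees in which this happens. This is consistent with the fact that every acyclic list fits the data. The alternative models exist, but they are atypical under the assumption.

The guarantees are asymptotic and hold in mean square, so they do not certify each individual statement. The procedure needs $d$ up to a constant factor. Our exponents were chosen to keep the proofs short, and they give no useful bound at practical sizes. Finding the exact minimax rate and a practical choice of tuning parameters remains open. So does the extension to nonlinear mechanisms.

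## Impact Statement

These results may support the auditing of causal claims in large systems. A high verification score is evidence of accuracy only under the stated assumptions, which the score itself does not test.

## Appendix A. Additional Background

We use the following standard facts. See Bhatia (1997) for (F2) and (F3), and Vershynin (2018, Chapter 4) for (F4). We write $\|Y\|_{S_4}^4$ for the sum of the fourth powers of the singular values of $Y$.

**(F1)** For independent centered scalars $\gamma_h$ and fixed vectors $y_h$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_h\gamma_hy_h\Big\|^4\le3\Big(\sum_h\mathbb E\gamma_h^2\,\|y_h\|^2\Big)^2+\sum_h\mathbb E\gamma_h^4\,\|y_h\|^4 .$$

**(F2)** Let $\varphi$ be odd and $\ell$-Lipschitz, and let $\varphi(Y)$ apply $\varphi$ to the singular values of $Y$. Then $\|\varphi(Y)-\varphi(Y')\|_F\le\ell\|Y-Y'\|_F$. This is the corresponding inequality for symmetric matrices, applied to symmetric dilations.

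**(F3)** Let $k(Y,s)$ count the singular values of $Y$ that exceed $s$. Both $k(YY',ss')$ and $k(Y+Y',s+s')$ are at most $k(Y,s)+k(Y',s')$.

**(F4)** With probability at least $1-2e^{-n}$, the sample covariance of $N\ge n$ centered Gaussian vectors satisfies $(1-\zeta)\Sigma\preceq\widehat\Sigma\preceq(1+\zeta)\Sigma$ for $\zeta=C\sqrt{n/N}$. Also, a symmetric $n\times n$ matrix with independent centered Gaussian entries of variance at most $s^2$ on and above the diagonal has expected norm at most $Cs\sqrt n$.

## Appendix B. Proofs

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $L$. When $S$ is independent of $\Gamma$, we condition on it in all upper bounds. We may take $p_{ji}=0$ for $j\le i$. Interpolating the two bounds in part 2 of Assumption 2.2 gives
$$v_{ji}:=\mathbb E\,\Gamma_{ji}^2\le Lp_{ji}/d .$$
So the $v_{ji}$ are at most $Lp/d$, and their row and column sums are at most $L$.

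### B.1 Moments, Clipping and Removal of One Variable

**Lemma B.1.** *Under Assumption 2.2, the following hold.*

*(a) $\sigma_j^2\ge1/L$ and $\mathbb E\sigma_j^2\lesssim1$. The same is true after setting any fixed set of coefficients to zero.*

*(b) $\mathbb E\|(A-I)e_j\|_4^4\lesssim1/d$.*

*(c) Let $y$ be a row or column of $\Gamma$, with corresponding numbers $p_j$. If all rows and columns of a fixed matrix $Y$ have norm at most $\nu$, then*
$$\mathbb E|Yy|_d^4\lesssim p\nu^4+\sum_j\frac{p_j}d\|Ye_j\|_4^4 .$$

*Proof.* (a) We have $\sigma_j^2=\|S^{1/2}A^\top e_j\|^2$ and $A_{jj}=1$, which gives the lower bound. Products of coefficients along distinct directed paths ending at $j$ are orthogonal in $L^2$. Hence $\mathbb E\sigma_j^2=\sum_kS_{kk}\mathbb EA_{jk}^2\lesssim1$, and deleting paths can only decrease this sum.

(b) For $l>j$ we have $A_{lj}=\sum_{h<l}\Gamma_{lh}A_{hj}$. Apply (F1) conditionally on the earlier rows and sum over $l$. The result is at most
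$$\mathbb E\sum_l\Big[3\Big(\sum_hv_{lh}A_{hj}^2\Big)^2+\sum_h\frac{Lp_{lh}}{d^2}A_{hj}^4\Big]\le\frac{3L^2+L}{d}\,\mathbb E\|Ae_j\|^4 .$$

(c) Put $v_j=\mathbb Ey_j^2$. By (1) and (F1), the expectation is at most
$$3d\sum_l\Big(\sum_jv_jY_{lj}^2\Big)^2+L\sum_j\frac{p_j}{d}\|Ye_j\|_4^4 .$$
Each inner sum in the first term is at most $Lp\nu^2/d$, and their total is at most $L\nu^2$. ∎

**Lemma B.2.** *Let $Y,Y'$ be symmetric with norm at most $1/t$, and let $\|g\|^2\le1/t$. Then*

*(a) $\|[Y]-[Y']\|\le3t^{-4}\|Y-Y'\|$;*

*(b) $\|([Y+gg^\top]-[Y]-gg^\top)y\|\le2t^{-3}\|y\|_\infty$ for every vector $y$.*

*Proof.* (a) Each row of $Y$ or $Y'$ has at most $t^{-4}$ entries exceeding $t$ in absolute value. So the symmetric matrix $(Y-[Y])-(Y'-[Y'])$ has at most $2t^{-4}$ nonzero entries per row, each bounded by $\|Y-Y'\|$. Its norm is at most its largest absolute row sum.

(b) Entry $(l,h)$ of the matrix is at most $|g_lg_h|$ in absolute value, and it vanishes if $|Y_{lh}|+|g_lg_h|\le t$. It is therefore bounded by $|g_lg_h|(|Y_{lh}|+|g_lg_h|)/t$. By Cauchy–Schwarz, the absolute sum of row $l$ is at most $2t^{-2}|g_l|\,\|g\|$. The claim follows. ∎

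In particular, $\|M_i\|\le4t^{-5}$ whenever $0\prec G\preceq I/t$.

Now fix $i$, and define the following vectors on the coordinates other than $i$:
$$r=(\Gamma_{ih})_h,\qquad c=(\Gamma_{ji})_j,\qquad a=(A_{ji})_j .$$
Let $\mathcal F$ be generated by the coefficients outside row and column $i$. Then $r$, $c$ and $\mathcal F$ are independent.

Put $B^\circ=B_{-i,-i}$, $A^\circ=(B^\circ)^{-1}$ and $S^\circ=S_{-i,-i}$. The vector $\mathbf X^\circ=A^\circ\mathbf N_{-i}$ describes the system under the intervention $X_i=0$. By acyclicity,
$$\mathbf X_{-i}=\mathbf X^\circ+aX_i,\qquad a=A^\circ c,\qquad r^\top a=0,$$
and $A^\circ e_j=(Ae_j)_{-i}$ for $j>i$.

Let $U$ be the diagonal matrix of the standard deviations $U_h$ of $\mathbf X^\circ$. Lemma B.1(a) gives $U_h^2\ge1/L$ and $\mathbb EU_h^2\lesssim1$. Let $\mu$ be the vector of regression coefficients of $N_i$ on $\mathbf N_{-i}$, and let $\tau=1/(S^{-1})_{ii}\ge1/L$ be the residual variance. The following objects are $\mathcal F$-measurable:
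$$Q=UB^{\circ\top}(S^\circ)^{-1}B^\circ U,\qquad F=(Q+tI)^{-1},$$
$$f=UB^{\circ\top}\mu,\qquad Z=(I-tF)U^{-1}A^\circ-U^{-1}.$$
Since $Q^{-1}$ is the correlation matrix of $\mathbf X^\circ$, we have
$$\|F\|\le1/t,\qquad F_{hh}\le1,\qquad\|Fe_h\|^2\le1/t.\tag{3}$$
Further define
$$z=Ur+f,\qquad\lambda=\tau+z^\top Fz,\qquad b=Fz/\lambda,\qquad u=U^{-1}c,\qquad w=U^{-1}r .$$

Finally, let $D^\circ$ be $U$ with the entry $\sigma_i$ inserted at position $i$. Put $G^\circ=(D^\circ\Sigma^{-1}D^\circ+tI)^{-1}$, and obtain $\beta^\circ$ and $M^\circ$ from $G^\circ$ as in (2).

**Lemma B.3.** *We have $1/L\le\lambda\le\sigma_i^2$ and $\lambda\|b\|^2\le1/t$. Moreover,*
$$\beta^\circ=\sigma_i(u+Zc+\kappa b),\qquad\text{where }\kappa=1+t\lambda\,b^\top U^{-1}a,\tag{4}$$
*and for every vector $y$,*
$$\|(M^\circ-[F]+\lambda bb^\top)y\|\le4t^{-3}\|y\|_\infty.\tag{5}$$

*Proof.* The variable $X_i=r^\top\mathbf X^\circ+N_i$ equals $z^\top U^{-1}\mathbf X^\circ$ plus a residual of variance $\tau$ that is uncorrelated with $\mathbf X^\circ$. Thus $\sigma_i^2=\tau+z^\top Q^{-1}z\ge\lambda\ge\tau$. With $\alpha=U^{-1}a$ and $q=U^{-1}x_{-i}$, the same representation gives
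$$x^\top\Sigma^{-1}x=(q-\alpha x_i)^\top Q(q-\alpha x_i)+\tau^{-1}\big(x_i-z^\top(q-\alpha x_i)\big)^2 .$$

Add $t\|q\|^2$ and set $x_i=\sigma_i$. By block inversion, $\beta^\circ$ is the minimizer of this expression over $q$. Likewise, $H:=G^\circ_{-i,-i}-G^\circ_{ii}\beta^\circ\beta^{\circ\top}$ is the inverse of its quadratic part in $q$. The Sherman–Morrison formula yields
$$H=(Q+tI+zz^\top/\tau)^{-1}=F-\lambda bb^\top,\qquad Hz/\tau=b .$$
In particular, $\lambda bb^\top\preceq F\preceq I/t$. The minimizer is $\sigma_i((I-tH)\alpha+b)$. Since $(I-tF)\alpha=u+Zc$, this is (4).

For (5), apply Lemma B.2(b) twice with $Y=H$, once with $g=\sqrt{G^\circ_{ii}}\,\beta^\circ$ and once with $g=\sqrt\lambda\,b$. ∎

### B.2 Proof of Theorem 2.4

Let $\theta=p+1/d+\zeta$. Call a quantity *negligible* if it is $\lesssim\theta^{1/4}K^{C}$ for an absolute exponent $C$ that does not depend on $C_0$. Multiplying by a fixed power of $K$ or $1/t$ preserves this property. Only finitely many such quantities occur. We can therefore choose $C_0\ge96$ and $K_0$ so that all of them are at most $K^{-11}$.

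**Step 1: a good event.** Define
$$T_1=\sigma_i^2+\|a\|^2+\|c\|^2+\|r\|^2+\frac{\|c\|_1+\|r\|_1}{\sqrt d}+\sum_h\frac{r_h^2}{F_{hh}},$$
$$T_2=\|a\|_4^4+\|c\|_4^4+\|r\|_4^4+(\|r\|^2-\rho_i)^2+(b^\top u)^2+\Big(\lambda b^\top w-\sum_hF_{hh}r_h^2\Big)^2,$$
$$T_3=|Zc|_d^4+|[F]u|_d^4+|[F]w|_d^4 .$$
We claim that $\mathbb ET_1\lesssim1$, $\mathbb ET_2\lesssim\theta/t$ and $\mathbb ET_3\lesssim t$.

*The bound on $T_1$.* Only the last term needs an argument. We have
$$1/F_{hh}\le Q_{hh}+t\le LU_h^2\|B^\circ e_h\|^2+1 .$$
Here $U_h$ depends on the rows of $\Gamma$ up to $h$, and $B^\circ e_h$ depends on later rows. So the two are independent, and both are independent of $r$. The expectation of the last term is therefore $\lesssim\sum_hv_{ih}\lesssim1$.

*The bound on $T_2$.* The first four terms have expectation $\lesssim1/d$, by Lemma B.1(b) and Assumption 2.2. Since $b$ and $U$ are independent of $c$ and $\|b\|^2\le L/t$, we have $\mathbb E(b^\top u)^2\lesssim p/(dt)$. The last term is the square of
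$$\sum_{h\ne k}r_hr_kF_{hk}\frac{U_k}{U_h}+f^\top FU^{-1}r .$$
By (3), its expectation given $\mathcal F$ is
$$\lesssim\frac p{dt}\Big(\sum_kv_{ik}U_k^2+f^\top Ff\Big).$$
As $r$ is centered, $\mathbb Ef^\top Ff\le\mathbb Ez^\top Fz\le\mathbb E\sigma_i^2\lesssim1$. This gives the bound.

*The bound on $T_3$.* We apply Lemma B.1(c) given $\mathcal F$. By (3), the rows and columns of $[F]U^{-1}$ have norm $\lesssim t^{-1/2}$, and $\|[F]U^{-1}e_j\|_4^4\lesssim t^2\cdot t^{-1}$. So the last two terms have expectation $\lesssim p/t^2+t$.

For the first term, write $Q=V^\top V$ with $V=(S^\circ)^{-1/2}B^\circ U$. Then $(I-tF)U^{-1}A^\circ=FV^\top(S^\circ)^{-1/2}$ and $\|FV^\top\|\le t^{-1/2}$. Hence $\|Z\|\lesssim t^{-1/2}$. For any vector $y$, (3) gives $\|tFy\|\le\|y\|$ and $\|tFy\|_\infty\le\sqrt t\|y\|$, and so $\|tFy\|_4^4\le t\|y\|^4$. Since $Z=U^{-1}(A^\circ-I)-tFU^{-1}A^\circ$, we obtain
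$$\|Ze_j\|_4^4\lesssim\|(A-I)e_j\|_4^4+t\|Ae_j\|^4\qquad\text{for }j>i .$$
Together with Lemma B.1(b) and $\theta\le t^3$, this gives $\mathbb ET_3\lesssim p/t^2+1/d+t\lesssim t$.

By Markov's inequality, with probability at least $1-3/K$ we have
$$T_1\lesssim K,\qquad T_2\lesssim K\theta/t,\qquad T_3\lesssim K^{-31}.$$
We work on this event from now on. On it, $\|a\|_\infty$, $\|u\|_\infty$, $\|w\|_\infty$ and $|b^\top u|$ are negligible, and
$$|Zc|_d,\ |[F]u|_d,\ |[F]w|_d\lesssim K^{-31/4}.\tag{6}$$
Also $\|r\|^2\ge1/(2K)$. Cauchy–Schwarz gives $\sum_hF_{hh}r_h^2\ge\|r\|^4/T_1$, and therefore
$$\lambda b^\top w\gtrsim K^{-3}.\tag{7}$$
Finally, $|\kappa-1|\lesssim\sqrt{t\lambda}\,\|a\|\lesssim K\sqrt t\le1$.

**Step 2: the input is close to $G^\circ$.** From $X_h=X_h^\circ+a_hX_i$ we get $|\sigma_h-U_h|\le|a_h|\sigma_i$. So $\|D^{-1}D^\circ-I\|$ is negligible. Let $\widehat D$ contain the standard deviations of $\widehat\Sigma$, and put $J=\widehat D^{-1}D^\circ$. Then $\|J-I\|$ is negligible as well, and
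$$G=J\big(D^\circ\widehat\Sigma^{-1}D^\circ+tJ^2\big)^{-1}J .$$
The matrix in parentheses lies between $(1-\epsilon)(G^\circ)^{-1}$ and $(1+\epsilon)(G^\circ)^{-1}$ for a negligible $\epsilon$. As $\|G^\circ\|\le1/t$, the norm $\|G-G^\circ\|$ is negligible. Moreover,
$$1/G^\circ_{ii}\le\sigma_i^2(\Sigma^{-1})_{ii}+t\le L\sigma_i^2(1+\|c\|^2)+1\lesssim K^2 .$$
With Lemma B.2(a), it follows that $\|\beta_i-\beta^\circ\|$ and $\|M_i-M^\circ\|$ are negligible. In particular,
$$\|\beta_i-\beta^\circ\|,\quad\|(M_i-M^\circ)u\|,\quad\|(M_i-M^\circ)w\|\ \le K^{-10}.\tag{8}$$
The remaining steps use the input only through (8) and $0\prec G\preceq I/t$.

**Step 3: the truth is compatible.** We have $c_i^*=\sigma_iD_{-i,-i}^{-1}c$. Thus $\|c_i^*\|\lesssim K$ and $\|c_i^*\|_1\lesssim K^{3/2}\sqrt d$, so $c_i^*\in K^2\mathcal V$ for large $K$. By Step 2, $\|c_i^*-\sigma_iu\|$ is negligible. By (5), $\|M^\circ u-[F]u\|$ is negligible. Now (1), (6) and (8) give
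$$|M_ic_i^*|_d\lesssim K^{1/2}K^{-31/4}=K^{-29/4}.$$
This is at most $K^{-7}$ for large $K$, which proves part 1.

**Step 4: compatible claims are nearly orthogonal to the bias.** Let $x\in\mathcal K_i$, so that $\|x\|\le K^2$. By the symmetry of $M_i$, (5) and (8),
$$|\lambda b^\top w|\,|b^\top x|\le|w^\top M_ix|+|x^\top[F]w|+2K^{-8}.$$
We have $\|w\|\lesssim K$ and $\|w\|_1\lesssim K\sqrt d$, so the first term is $\lesssim K|M_ix|_d\le K^{-6}$. The second term is $\lesssim K^{-23/4}$ by (6). Hence (7) gives $|b^\top x|\lesssim K^{-11/4}$. By (4), (6) and (8),
$$|\langle\beta_i-c_i^*,x\rangle|\lesssim K^{-8}+K^{1/2}\big(K^{-23/4}+K^{-11/4}\big)\lesssim K^{-9/4}.$$
This is at most $K^{-2}/2$ for large $K$, which proves part 2.

**Step 5: projection.** The set $\mathcal K_i$ is convex and contains $c_i^*$. So $\langle\beta_i-\hat c_i,c_i^*-\hat c_i\rangle\le0$, which rearranges to
$$\|\hat c_i-c_i^*\|^2\le\langle\beta_i-c_i^*,\hat c_i-c_i^*\rangle .$$
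By part 2, applied to $\hat c_i$ and to $c_i^*$, the right side is at most $K^{-2}$. ∎

### B.3 Proof of the Upper Bound in Theorem 3.3

**Lemma B.4.** *In the uniform model with $S\in\mathcal N_L$ independent of $\Gamma$, the following hold.*

*(a) Every row and column $y$ of $A$ has $\mathbb E\|y\|^4\le8e^{48}$. Also, $\mathbb E\sigma_j^4$, $\mathbb E\|\Gamma^*e_j\|^4$ and $\mathbb E\|A^*e_j\|^4$ are all $\lesssim1$.*

*(b) $\mathbb E\|A\|_{S_4}^4\lesssim n$ and $\mathbb E\|\Gamma\|_{S_4}^4\lesssim n$.*

*(c) For every $T\ge1$, we can write $A^*=A_1+A_2$ with $\mathbb E\|A_1\|_{S_4}^4\lesssim T^2n$ and $\mathbb E\|A_2\|_F^2\lesssim n/T$.*

*Proof.* (a) Suppose that $Y_j=y_j+\sum_{h<j}\Gamma_{jh}Y_h$ for fixed vectors $y_j$. Since $v_{jh}=1/n$ and $\mathbb E\,\Gamma_{jh}^4\le3/n$, (F1) gives
$$\mathbb E\|Y_j\|^4\le8\|y_j\|^4+\frac{48}n\sum_{h<j}\mathbb E\|Y_h\|^4 .$$
Hence $\mathbb E\|Y_j\|^4\le8e^{48}\max_h\|y_h\|^4$. Take $y_j=e_j$ for the rows of $A$, and $y_j=S^{1/2}e_j$ for $\sigma_j$. Reverse the ordering for the columns. The last two bounds follow because $\|D^{-1}\|\le\sqrt L$ and $\sigma_j$ is independent of $\Gamma e_j$ and $Ae_j$.

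(b) Put $m_{jk}=\mathbb E\langle Ae_j,Ae_k\rangle^2$. For $j<k$, the identity $Ae_j=e_j+\sum_{l>j}\Gamma_{lj}Ae_l$ gives $m_{jk}=\frac1n\sum_{l>j}m_{lk}$. So $s_j=\sum_{l,k\ge j}m_{lk}$ satisfies $s_j=(1+2/n)s_{j+1}+m_{jj}$. By (a), $\mathbb E\|A\|_{S_4}^4=s_1\lesssim n$. For $\Gamma$, the corresponding terms are at most $1/n$ off the diagonal and $\lesssim1$ on it.

(c) Let $A_1$ keep the columns with $\sigma_j^2\le T$. Then $\|A_1\|_{S_4}^4\le L^2T^2\|A\|_{S_4}^4$ and $\|A_2\|_F^2\le(L/T)\sum_j\sigma_j^4\|Ae_j\|^2$. Take expectations. ∎

Set $K=(1/d+d/n+\zeta)^{-1/C_0}$. Here $\zeta=0$ for population input, and $\zeta$ is as in (F4) for samples. Note that $K\le n$. If $K$ is below the constant required by Theorem 2.4, the zero matrix already attains the bound, by Lemma B.4(a).

Otherwise, $\rho_i=(i-1)/n\ge1/K$ for all but $2n/K$ indices. Theorem 2.4 gives
$$\frac1n\sum_i\mathbb P\big(\|\hat c_i-c_i^*\|>1/K\big)\lesssim1/K.\tag{9}$$

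Let $\Pi$ be the projection onto the ball of radius $K^{1/4}$. Then $\|\Pi\hat c_i-\Pi c_i^*\|\le\min\{\|\hat c_i-c_i^*\|,2K^{1/4}\}$ and $\|\Pi c_i^*-c_i^*\|^2\le K^{-1/2}\|c_i^*\|^4$. So (9) implies
$$\mathbb E\|\widehat\Gamma-\Gamma^*\|_F^2\lesssim nK^{-1/2}.$$

Put $\epsilon=K^{-1/10}$ and $\varphi(s)=s/(s^2+\epsilon^2)$, so that $\widehat A=\varphi(\widehat B)^\top$. The function $\varphi$ is $\epsilon^{-2}$-Lipschitz. By (F2),
$$\mathbb E\|\widehat A-\varphi(I-\Gamma^*)^\top\|_F^2\lesssim n\epsilon^{-4}K^{-1/2}=nK^{-1/10}.$$

Next, $A^*-\varphi(I-\Gamma^*)^\top=\psi(A^*)$ for $\psi(s)=\epsilon^2s^3/(1+\epsilon^2s^2)$. This function is 2-Lipschitz and satisfies $|\psi(s)|\le\epsilon s^2$. By (F2) and Lemma B.4(c) with $T=\epsilon^{-2/3}$,
$$\mathbb E\|\psi(A^*)\|_F^2\lesssim n(\epsilon^2T^2+1/T)\lesssim nK^{-1/15}.$$
Thus (9) implies $\mathbb E\operatorname{err}(\widehat A)\lesssim K^{-1/15}$, and we may take $\gamma=1/(15C_0)$. ∎

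### B.4 Proofs of the Lower Bound in Theorem 3.3 and of Corollary 3.4

We draw $S$ from a prior on $\mathcal N_L$, independently of $\Gamma$, and bound the Bayes risk.

Suppose that an injective map $\Phi$, defined on an event $E$ of pairs $(\Gamma,S)$, preserves both $\Sigma$ and a reference measure. Suppose also that it multiplies the prior density by at least $c_1\in(0,1]$. Then for every vector-valued target $Y$ and every, possibly randomized, estimator $\widehat Y(\Sigma)$,
$$\mathbb E\|\widehat Y-Y\|^2\ge\frac{c_1}4\,\mathbb E\big[\mathbf 1_E\|Y\circ\Phi-Y\|^2\big].\tag{10}$$
Indeed, the left side dominates both $\mathbb E[\mathbf 1_E\|\widehat Y-Y\|^2]$ and $c_1\mathbb E[\mathbf 1_E\|\widehat Y-Y\circ\Phi\|^2]$.

**The term $d/n$.** Let $S=I+W$, where $W$ is symmetric with density proportional to $\exp(-C_1n\|W\|_F^2)$ on $\{\|W\|\le1/2\}$. By (F4), we can fix $C_1$ so that $\|W\|\le1/4$ with probability at least $0.9$.

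Fix $i<j$ and put $g=A^\top e_i$. This vector does not depend on $\Gamma_{ji}$, and $g_j=0$. For $\delta=\delta_0/\sqrt n$, let $\Phi$ act by
$$\Gamma_{ji}\mapsto\Gamma_{ji}+\delta,\qquad S\mapsto PSP^\top,\qquad\text{where }P=I-\delta e_jg^\top .$$
It replaces $B$ by $PB$, so it preserves $\Sigma$. Since $\det P=1$, it preserves Lebesgue measure in $(\Gamma_{ji},S)$ when the other coefficients are fixed. It increases $A_{ji}$ by $\delta$.

Let $E$ be the event that $0<|\Gamma_{ji}|\le d^{-1/2}$ and
$$\|W\|\le\tfrac14,\qquad\|g\|\le C_2,\qquad\sigma_j\le C_2,\qquad|g^\top SWe_j|\le C_2/\sqrt n .$$
The law of $SW$ is invariant under orthogonal conjugation, $\|SW\|\le1$, and $g\perp e_j$. Hence $\mathbb E[(g^\top SWe_j)^2\mid\Gamma]\le\|g\|^2/(n-1)$. If $|\Gamma_{ji}|\le1$, then $\sigma_j$ exceeds its value at $\Gamma_{ji}=0$ by at most $\sigma_i$. So Lemma B.1(a) and Markov's inequality, applied given $\Gamma_{ji}$, show that $\mathbb P(E)\gtrsim d/n$ for a large constant $C_2$.

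The change in $S$ is
$$\Delta=-\delta(e_jg^\top S+Sge_j^\top)+\delta^2(g^\top Sg)e_je_j^\top .$$
On $E$, it satisfies $\|\Delta\|_F\lesssim\delta$ and $|\operatorname{tr}(W\Delta)|\lesssim1/n$. For a small constant $\delta_0$, the matrix $W+\Delta$ stays in the support of the prior, and its density changes by a bounded factor. The density of $\Gamma_{ji}$ also changes by a bounded factor, because $\delta\sqrt d\le\delta_0$.

On $E$, the entry $A^*_{ji}$ changes by $\delta\sigma_i/\sigma_j\gtrsim n^{-1/2}$. By (10), its mean squared error is $\gtrsim d/n^2$. Summing over $i<j$ and dividing by $n$ gives a Bayes risk $\gtrsim d/n$.

**The term $1/d$.** We may assume $d\le n/2$, since otherwise the first bound suffices. Let $m=\lfloor n/(2d)\rfloor\ge n/(4d)$.

We build a random matrix $\Lambda$ whose first $m$ rows are zero. Each later row has one nonzero entry, in one of the first $m$ columns. The assignment of rows to columns is uniform among those that use each column at most $\lceil8d\rceil$ times. The nonzero entries are independent copies of $\xi/\sqrt d$, where $\xi$ is standard normal conditioned on $1/2\le|\xi|\le1$.

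The columns of $\Lambda$ are orthogonal, so $\|\Lambda\|\le3$. Also $\Lambda^2=0$. Therefore $S=(I+\Lambda)(I+\Lambda)^\top$ belongs to $\mathcal N_{16}$, and
$$\Sigma^{-1}=P^\top P,\qquad\text{where now }P=I-\Lambda-\Gamma+\Lambda\Gamma .$$

Fix $j>m$. Let $y$ and $y'$ be the first $m$ entries of row $j$ of $\Gamma$ and of $\Lambda$, respectively, and condition on all other entries. The position of the nonzero entry of $y'$ is uniform over the columns that are not yet full. There are at least $m/2$ of these. Let $O$ be the set of those among them whose variable has no parents. Each of the first $m$ variables has no parents with probability at least $1/2$, independently of $\Lambda$. Thus $\mathbb E|O|\ge m/4$.

Let $E$ be the event that $y$ and $y'$ each have exactly one nonzero entry, that both lie in $O$ with absolute value in $[1/(2\sqrt d),1/\sqrt d]$, and that their signs differ. Since $(1-d/n)^m\ge1/2$,
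$$\mathbb P(E)\gtrsim\mathbb E\Big[\frac{|O|}m\cdot\frac{|O|\,d}n\Big]\gtrsim\frac{md}{n}\gtrsim1 .$$

On $E$, let $\Phi$ swap $y$ and $y'$. This preserves the prior. It also preserves $P$, because row $j$ of $\Lambda\Gamma$ is zero before and after the swap. A variable $h$ without parents has $A^\top e_h=e_h$, so row $j$ of $A$ changes by $y'-y$. The change in row $j$ of $A^*$ therefore has squared norm $\gtrsim1/(d\sigma_j^2)$.

By Cauchy–Schwarz, $\mathbb E[\mathbf 1_E/\sigma_j^2]\ge\mathbb P(E)^2/\mathbb E\sigma_j^2\gtrsim1$. Applying (10) to the at least $n/2$ rows $j>m$ gives a Bayes risk $\gtrsim1/d$. ∎

*Proof of Corollary 3.4.* By the triangle inequality, the supremum in part 1 is at most $\operatorname{err}(\widehat A)^{1/2}$. Theorem 3.3 now gives the claim.

For part 2, one of the two priors above has Bayes risk $\gtrsim\eta$. Draw $A'$ from the posterior distribution of $A^*$ given $\Sigma$. Then $(\Sigma,A')$ has the same law as $(\Sigma,A^*)$, so $A'$ is accepted with probability at least $1-c$. On the other hand, $\mathbb E\operatorname{err}(A')\gtrsim\eta$, while $\mathbb E[\operatorname{err}(A')^2]\lesssim1$ by Lemma B.4(a). The Paley–Zygmund inequality gives $\mathbb P(\operatorname{err}(A')\ge c)\ge2c$ for small enough $c$. Both events therefore occur together with probability at least $c$ under the prior, and hence for some fixed $S$. ∎

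### B.5 Proof of Theorem 3.5

**Step 1: an independent copy.** We use the sequential coupling of Marton (1986). Reveal $S$, and then the entries of $\Gamma$ one at a time. Let $\pi$ be the marginal law of an entry, and let $\pi_e$ be the law of entry $e$ given $S$ and the earlier entries. At each step, couple $\Gamma_e\sim\pi_e$ maximally with $\widetilde\Gamma_e\sim\pi$. Then $\widetilde\Gamma$ follows the uniform model and is independent of $S$.

Put $h_e^2=\int(\sqrt{d\pi_e}-\sqrt{d\pi})^2$, which is at most $\operatorname{KL}(\pi_e\|\pi)$. By Cauchy–Schwarz,
$$\operatorname{TV}(\pi_e,\pi)\le\int_{\mathbb R\setminus\{0\}}|d\pi_e-d\pi|\le h_e\big(2\sqrt{d/n}+h_e\big).$$
The chain rule gives $\sum_e\mathbb Eh_e^2\le\operatorname{MI}(\Gamma;S)$. So the expected number of entries in which $\Gamma$ and $\widetilde\Gamma$ differ is at most $2\sqrt{nd\operatorname{MI}(\Gamma;S)}+\operatorname{MI}(\Gamma;S)=o(nd)$. Since $\sum_e\mathbb E(\Gamma_e-\widetilde\Gamma_e)^4\lesssim n/d$, Cauchy–Schwarz yields
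$$\mathbb E\|\Gamma-\widetilde\Gamma\|_F^2=o(n).$$
We mark all objects of the model $(\widetilde\Gamma,S)$ with a tilde.

**Step 2: the two models are close.** Call a sequence of random matrices $Y$ *null* if $\mathbb E\,k(Y,s)=o(n)$ for every $s>0$. This holds whenever $\mathbb E\|Y\|_F^2=o(n)$. By (F3), null sequences are closed under sums, and under multiplication by matrices with expected squared Frobenius norm $O(n)$.

Conversely, a null sequence that admits decompositions $Y=Y_1+Y_2$ as in Lemma B.4(c) satisfies $\mathbb E\|Y\|_F^2=o(n)$. Indeed, projecting onto the singular directions of $Y$ above $s$ gives
$$\|Y\|_F\le s\sqrt n+k(Y,s)^{1/4}\|Y_1\|_{S_4}+\|Y_2\|_F ,$$
and we let $n\to\infty$, and then $s\to0$ and $T\to\infty$.

The matrix $A-\widetilde A=A(\Gamma-\widetilde\Gamma)\widetilde A$ is null. By Lemma B.4(b), $\mathbb E\|A-\widetilde A\|_F^2=o(n)$. Because $S\preceq LI$, we have
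$$\sigma_j\le\sqrt L\,\|A^\top e_j\|,\qquad\|D-\widetilde D\|_F\le\sqrt L\,\|A-\widetilde A\|_F .$$
The first bound shows that $\mathbb E\|D\|_F^2\lesssim n$. It also extends Lemma B.4(c) to the dependent model, since row $j$ and column $j$ of $A$ are independent. The second bound shows that $D-\widetilde D$ and $D^{-1}-\widetilde D^{-1}$ are null.

We have $A^*=D^{-1}AD$ and $G^{-1}=DB^\top S^{-1}BD+tI$. Hence $A^*-\widetilde A^*$ and $G-\widetilde G=G(\widetilde G^{-1}-G^{-1})\widetilde G$ are null. As $K$ is fixed and $\|G-\widetilde G\|\le1/t$, we conclude that
$$\mathbb E\|A^*-\widetilde A^*\|_F^2=o(n),\qquad\mathbb E\|G-\widetilde G\|_F^2=o(n).\tag{11}$$

**Step 3: the estimator tolerates the difference.** Let $\Delta=[G]-[\widetilde G]$. Its norm is bounded by Lemma B.2(a), and $\|\Delta\|_F\le\|G-\widetilde G\|_F$. So $\mathbb E\|\Delta\|_{S_4}^4=o(n)$. By Hölder's inequality for Schatten norms and Lemma B.4(b),
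$$\mathbb E\|\Delta\widetilde D^{-1}\widetilde\Gamma\|_F^2+\mathbb E\|\Delta\widetilde D^{-1}\widetilde\Gamma^\top\|_F^2=o(n).$$
For a uniformly random index $i$, the vectors $(G-\widetilde G)e_i$, $\Delta\widetilde D^{-1}\widetilde\Gamma e_i$ and $\Delta\widetilde D^{-1}\widetilde\Gamma^\top e_i$ therefore tend to zero in probability.

Now apply Appendix B.2 to the model $(\widetilde\Gamma,S)$. For large $n$, with probability at least $1-5/K$, we have $\rho_i\ge1/K$ and the good event holds. On that event:

- the three quantities in (8) are negligible for the input $\widetilde G$;
- $\widetilde G_{ii}\gtrsim K^{-2}$;
- $u$ and $w$ differ negligibly from $(\widetilde D^{-1}\widetilde\Gamma e_i)_{-i}$ and $(\widetilde D^{-1}\widetilde\Gamma^\top e_i)_{-i}$.

Since $\|M_i-\widetilde M_i\|\le8t^{-5}$, it follows that (8) also holds for the input $G$, outside a further event of probability $o(1)$.

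Steps 3 to 5 of Appendix B.2 then give (9) for large $n$, with $\tilde c_i^*$ in place of $c_i^*$. As shown in Appendix B.3, this implies $\mathbb E\|\widehat A-\widetilde A^*\|_F^2\lesssim nK^{-1/15}$. Combining this with (11) completes the proof. ∎
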